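# On the Proposals for Which Rejection Decides the Geometric Ergodicity of Metropolis-Hastings Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which proposals every ergodic Metropolis-Hastings chain with rejection probability bounded away from one is geometrically ergodic, whatever the target. Under a non-degeneracy condition, for which a positive proposal density suffices, this holds if and only if a target-free operator is uniformly integrable. The proposal need not be reversible. For a positive density $q$, the operator has kernel $\sqrt{q(x,y)q(y,x)}$ and we obtain a dichotomy. If it is compact, the smallest acceptance probability bounds the spectral gap from below, uniformly over all targets. Otherwise, ergodic chains with acceptance probability bounded below can converge arbitrarily slowly. For Gaussian proposals on $\mathbb R^d$ with fixed covariance and Lipschitz mean $m$, the first case occurs exactly when $|m(m(x))-x|\to\infty$ as $|x|\to\infty$.

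**Key words:** Geometric ergodicity, Metropolis-Hastings algorithm, rejection probability, uniformly integrable operators.

**MSC Numbers:** 60J05, 60J22, 65C40, 47B65

## 1 Introduction

The Metropolis-Hastings (MH) algorithm turns a proposal kernel $Q$ into a Markov chain with a prescribed stationary distribution $\pi$. Geometric ergodicity of this chain is the usual route to central limit theorems, so one would like to read it off a simple feature of the algorithm. Roberts and Tweedie (1996) showed that, unless $\pi$ is a point mass, it forces the rejection probability to be bounded away from one. We say that $Q$ satisfies the *rejection criterion* if the converse holds for every target whose chain is ergodic.

Independence proposals satisfy the criterion (Mengersen and Tweedie (1996)). Atchadé and Perron (2007) proved the converse whenever the operator $U$ of accepted moves is compact, and conjectured that compactness can be dropped. Some assumption is needed. The Gaussian random walk algorithm with a Cauchy target has acceptance probability bounded below, yet it is not geometrically ergodic, by Mengersen and Tweedie (1996). The other results that we know restrict the target as well as the proposal. Jarner and Hansen (2000) treat random walks with super-exponential targets, and Hervé and Ledoux (2016) bound the essential spectral radius of finite range kernels. Hairer et al. (2014) and Kim and Rao (2026) obtain spectral gaps for reversible proposals under regularity or tail conditions on the target. Andrieu et al. (2024) combine the smallest acceptance probability with an isoperimetric inequality for the target. Liu et al. (2026) study acceptance probabilities that tend to one.

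In this note we identify the proposals for which the conjecture is true. We attach to $Q$ an operator $H$ that does not involve the target. Suppose that $Q$ has a positive density, or that some target of full support gives an ergodic chain with rejection probability bounded away from one. Theorem 2.1 then shows that the criterion holds if and only if $H$ is uniformly integrable, and that otherwise a bound on the rejection probability guarantees no rate of convergence at all. For positive densities, the criterion implies a much stronger statement (Theorem 2.2 and Corollary 2.1). The spectral gap has a lower bound depending only on $Q$ and the smallest acceptance probability, and the distribution of the rejection probability controls subgeometric rates too.

We then fix the target. For an ergodic chain with a proposal density and rejection probability bounded away from one, Theorem 2.3 shows that compactness of $U$ is necessary, as well as sufficient, for the conclusion of Atchadé and Perron to hold under all Hastings acceptance rules. Finally, Theorem 2.4 reduces the condition on $H$ to an explicit test for proposals with additive noise on $\mathbb R^d$.

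The sufficiency part of Theorem 2.1 is a short consequence of a theorem of Miclo (2015) and Wang (2014). Our main contributions are the two converses and the uniformity over targets. Uniformly integrable operators were introduced by Wu (2000). Deriving a gap from such a property together with uniform positivity goes back to Aida (1998); see also Gong and Wu (2006). The subgeometric bound is a weak Poincaré argument in the sense of Röckner and Wang (2001), as used for the independence sampler by Andrieu et al. (2022). The converses use the pruning that finds a subgraph of large minimum degree in a graph of large average degree (Diestel (2017), Proposition 1.2.2).

## 2 The Rejection Criterion for the Metropolis-Hastings Chain

Let $(\mathcal S,\mathcal F,\mu)$ be a probability space with $\mathcal F$ countably generated, and let $Q$ be a transition kernel on $\mathcal S$. A *target* is a probability measure $\pi(dx)=w(x)\mu(dx)$. Write
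$$\mu(dx)Q(x,dy)=k(x,y)N(dx,dy),$$
with $N$ symmetric and $\sigma$-finite. One can always take for $N$ the sum of the left side and its transpose. We say that $Q$ *has a density* if $Q(x,dy)=q(x,y)\mu(dy)$, and we then take $N=\mu\otimes\mu$ and $k=q$.

As in Tierney (1998), the MH kernel is
$$P_\pi(x,dy)=U_\pi(x,dy)+r_\pi(x)\delta_x(dy),\qquad U_\pi(x,dy)=\alpha(x,y)Q(x,dy),$$
where
$$\alpha(x,y)=\min\left\{1,\frac{w(y)k(y,x)}{w(x)k(x,y)}\right\},$$
with $\alpha=1$ when the denominator vanishes. The acceptance probability is $a_\pi(x)=U_\pi(x,\mathcal S)=1-r_\pi(x)$. Bounds on $a_\pi$ and $r_\pi$ are meant $\pi$-a.e. Other versions of $w$ and $k$ change $P_\pi(x,\cdot)$ only on a $\pi$-null set of $x$.

The flow of accepted moves is the symmetric measure
$$F_\pi(dx,dy):=\pi(dx)U_\pi(x,dy)=\min\{w(x)k(x,y),\,w(y)k(y,x)\}\,N(dx,dy).$$
Both of its marginals equal $a_\pi\pi$. The formula shows that, for countable mixtures and for conditioning,
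$$F_{\sum c_j\pi_j}\ge\sum c_jF_{\pi_j},\qquad F_{\pi(\cdot|A)}=\frac{1_{A\times A}F_\pi}{\pi(A)},\tag{2.1}$$
and that
$$F_\pi(dx,dy)\ge\min\{w(x),w(y)\}\,F_\mu(dx,dy).\tag{2.2}$$

We call $P_\pi$ *ergodic* if $P_\pi^n(x,\cdot)\to\pi$ in total variation for $\pi$-a.e. $x$. It is *geometrically ergodic* if the distance is at most $V(x)\rho^n$, with $\rho<1$ and $V$ finite a.e. Let $K$ be the self-adjoint operator induced by $P_\pi$ on $L^2(\pi)$, and $K_0$ its restriction to functions of mean zero. We use three standard facts.

- An irreducible aperiodic kernel with an invariant probability is ergodic (Tierney (1994), Theorem 1).
- For an ergodic kernel, $\pm1$ are not eigenvalues of $K_0$ (Chan and Geyer (1994)).
- A reversible ergodic kernel is geometrically ergodic if and only if $\|K_0\|<1$ (Roberts and Rosenthal (1997), Roberts and Tweedie (2001)).

We measure slower rates by
$$d_n(\pi):=\sup_{|f|\le1}\mathrm{Var}_\pi(K^nf),$$
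which satisfies $d_n(\pi)\le\|K_0\|^{2n}$.

Define the operator $H$ on $L^2(\mu)$ by
$$\langle f,Hg\rangle_\mu=\int f(x)g(y)\sqrt{k(x,y)k(y,x)}\,N(dx,dy).$$
It is self-adjoint, preserves positivity, and is a contraction by the Cauchy-Schwarz inequality. If $Q$ has a density, $H$ has kernel $\sqrt{q(x,y)q(y,x)}$. A minimum is at most a geometric mean, so for every target and all nonnegative $f,g\in L^2(\pi)$,
$$\int f(x)g(y)F_\pi(dx,dy)\le\langle f\sqrt w,H(g\sqrt w)\rangle_\mu.\tag{2.3}$$

Writing $1_B$ also for multiplication by $1_B$, set
$$\theta(\epsilon)=\sup_{\mu(B)\le\epsilon}\|1_BH\|,\qquad\tau=\lim_{\epsilon\downarrow0}\theta(\epsilon).$$
We say that $H$ is *uniformly integrable* if $\tau=0$. With $\sup\emptyset=0$, we also set
$$\beta=\lim_{\epsilon\downarrow0}\ \sup_{\pi:\ \mu(w>0)\le\epsilon}\int a_\pi\,d\pi,\qquad
\beta_\pi=\lim_{\epsilon\downarrow0}\ \sup_{0<\pi(A)\le\epsilon}\frac{F_\pi(A\times A)}{\pi(A)}.$$
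Thus $\beta$ is the best mean acceptance probability that $Q$ achieves on targets with vanishingly small support.

We need the following result of Miclo (2015), in the form given by Wang (2014, Theorem 2.1).

**Proposition 2.1.** *Let $T$ be a self-adjoint Markov operator on $L^2(\pi)$ for which $1$ is a simple eigenvalue. Suppose that there are $\epsilon,\delta>0$ such that $\langle1_A,T1_{A^c}\rangle_\pi\ge\delta\pi(A)$ whenever $\pi(A)\le\epsilon$. Then $1$ is isolated in the spectrum of $T$.*

Wang's hypothesis is that, for some $n$, the inequality holds for at least one member of every family of $n$ disjoint sets of positive measure. It follows from ours with $n\ge1/\epsilon$.

**Lemma 2.1.**

*(a) We have $\tau^2/2\le\beta\le\tau$. This remains true if $Q$ is only sub-Markov.*

*(b) A compact operator $T$ on $L^2(\mu)$ satisfies $\|1_BT\|\to0$ as $\mu(B)\to0$. The converse holds if $T$ is a bounded integral operator with a symmetric nonnegative kernel.*

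*(c) Every target has $\beta_\pi\le\beta$. If $U_\pi$ is compact on $L^2(\pi)$, then $\beta_\pi=0$.*

*Proof.* (a) If $w$ vanishes outside $B$, then (2.3) gives $\int a_\pi d\pi\le\langle\sqrt w,H\sqrt w\rangle_\mu\le\|1_BH\|$. Hence $\beta\le\tau$.

Now assume $\tau>0$. Since $\|1_BH\|=\|H1_B\|$, there are sets $B_j$ with $\mu(B_j)\to0$, and unit vectors $f_j\ge0$ vanishing outside $B_j$, such that $\|Hf_j\|_\mu\to\tau$. We have
$$b_j:=\int Hf_j\,d\mu=\langle f_j,H1\rangle_\mu\le\|1_{B_j}H1\|_\mu\to0.$$
The set $E_j=\{Hf_j>\sqrt{b_j}\}$ has measure at most $\sqrt{b_j}$, and $\|1_{E_j^c}Hf_j\|_\mu\le\sqrt{b_j}$. So $D_j=B_j\cup E_j$ satisfies $\mu(D_j)\to0$ and $\liminf\|1_{D_j}H1_{D_j}\|\ge\tau$. These operators are self-adjoint and preserve positivity. Hence there are unit vectors $g_j\ge0$, vanishing outside $D_j$, with $\liminf\langle g_j,Hg_j\rangle_\mu\ge\tau$.

Take $\pi=g_j^2\mu$, $u=g_j(x)^2k(x,y)$ and $v=g_j(y)^2k(y,x)$. As in Le Cam's inequality,
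$$\langle g_j,Hg_j\rangle_\mu^2=\Big(\int\sqrt{uv}\,dN\Big)^2\le\int\min(u,v)\,dN\int\max(u,v)\,dN\le2\int a_\pi\,d\pi.$$
This gives $\tau^2\le2\beta$. We used only $Q(x,\mathcal S)\le1$.

(b) If $\mu(B_j)\to0$, then $1_{B_j}\to0$ strongly, which proves the first statement. For the converse, let $T_n$ be the Hilbert-Schmidt operator obtained by truncating the kernel at height $n$, and put $R_n=T-T_n$. Then $R_n1\downarrow0$ a.e., so for $\delta>0$ the sets $B_n=\{R_n1>\delta\}$ have measure tending to zero. Schur's test gives $\|1_{B_n^c}R_n1_{B_n^c}\|\le\delta$. The kernel of $R_n$ lies between zero and that of $T$, so $\|R_n\|\le\delta+2\|1_{B_n}T\|$. Therefore $\|R_n\|\to0$.

(c) By (2.1), $F_\pi(A\times A)/\pi(A)$ is the mean acceptance probability of $\pi(\cdot|A)$. This target is carried by $A\cap\{w>0\}$, whose $\mu$-measure tends to zero with $\pi(A)$. The ratio is also at most $\|1_AU_\pi\|$, so (b), applied on $L^2(\pi)$, gives the last statement. □

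**Lemma 2.2.** *Let $\pi$ be a target.*

*(a) If $F_\pi(A\times A)>2t\,\pi(A)$ with $t>0$, there is $C\subseteq A$ with $\pi(C)>0$ and $U_\pi(x,C)\ge t$ for all $x\in C$. The target $\nu=\pi(\cdot|C)$ then has $a_\nu\ge t$.*

*(b) If $\pi(D)\le1/2$ and $F_\pi(D\times D^c)\le\pi(D)/(4n)$, then $d_n(\pi)\ge\pi(D)/16$.*

*Proof.* (a) Put $A_0=A$, $A_{i+1}=\{x\in A_i:U_\pi(x,A_i)\ge t\}$ and $C=\bigcap A_i$. Then $U_\pi(x,C)\ge t$ on $C$. By symmetry,
$$F_\pi(A_i\times A_i)-F_\pi(A_{i+1}\times A_{i+1})\le2F_\pi((A_i\setminus A_{i+1})\times A_i)\le2t\,\pi(A_i\setminus A_{i+1}).$$
Summing gives $\pi(C)\ge F_\pi(C\times C)\ge F_\pi(A\times A)-2t\pi(A)>0$. The last assertion follows from (2.1).

(b) The stationary chain makes a transition from $D$ to $D^c$ within $n$ steps with probability at most $nF_\pi(D\times D^c)$. Hence
$$\mathrm{Cov}_\pi(1_D,K^n1_D)\ge\pi(D)-\pi(D)/4-\pi(D)^2\ge\pi(D)/4.$$
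Now use the Cauchy-Schwarz inequality and $\mathrm{Var}_\pi(1_D)\le\pi(D)$. □

**Lemma 2.3.** *Let $P(x,\cdot)=U(x,\cdot)+r(x)\delta_x$ and $P'(x,\cdot)=U'(x,\cdot)+r'(x)\delta_x$ be transition kernels with equivalent invariant probabilities. Assume that $U(x,\cdot)$ and $U'(x,\cdot)$ are equivalent for every $x$, and that $r'=0$ a.e. implies $r=0$ a.e. If $P$ is ergodic, so is $P'$.*

*Proof.* Let $S_0$ be the set of points from which $P$ converges, and let $S_{i+1}=\{x\in S_i:P(x,S_i)=1\}$. The set $\bigcap S_i$ has full measure and is absorbing for both kernels. We restrict them to it.

Every set of positive measure is accessible from every point under $P$. Accessibility from $x$ depends only on the null sets of $\sum_{n\ge0}U^n(x,\cdot)$, so $P'$ is irreducible. If $P'$ were periodic, its cyclic classes would cover a set of full measure (Meyn and Tweedie (1993), Theorem 5.4.4), and $r'$ would vanish on them. Then $r=0$ a.e., and the same classes would be cyclic for $P$ up to null sets. This contradicts the ergodicity of $P$. □

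We shall use one of two non-degeneracy conditions.

**(A1)** $Q$ has a density that is positive everywhere.

**(A2)** There is a target $\pi_0$, equivalent to $\mu$, such that $P_{\pi_0}$ is ergodic and $\operatorname{ess\,sup}r_{\pi_0}<1$.

**Theorem 2.1.** *Under (A1) or (A2), $Q$ satisfies the rejection criterion if and only if $H$ is uniformly integrable. More precisely:*

*(a) For any $Q$ and any target $\pi$, if $P_\pi$ is ergodic and $\operatorname{ess\,sup}r_\pi<1-\beta_\pi$, then $P_\pi$ is geometrically ergodic. Here $\beta_\pi=0$ if $H$ is uniformly integrable or $U_\pi$ is compact.*

*(b) Suppose that $H$ is not uniformly integrable, so that $\beta>0$. Let $0<t<\beta/2$ and $\rho_n\to0$. Assume (A1), or (A2) with $a_{\pi_0}\ge t$. Then there is a target $\pi$ such that $P_\pi$ is ergodic,*
$$r_\pi\le1-t,\qquad\text{and}\qquad d_n(\pi)\ge\rho_n\ \text{ for all large }n.$$
*In the case of (A2), $\pi$ can be taken equivalent to $\mu$ and arbitrarily close to $\pi_0$ in total variation.*

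*Proof.* The equivalence follows from (a), and from (b) with $t$ small and $\rho_n=1/n$.

(a) The last sentence follows from Lemma 2.1. Since $F_\pi(C\times C^c)=\int_Ca_\pi d\pi-F_\pi(C\times C)$, the hypothesis gives $\epsilon,\delta>0$ such that
$$F_\pi(C\times C^c)\ge\delta\pi(C)\quad\text{whenever }\pi(C)\le\epsilon.$$
Let $\pi(A)\le\epsilon/3$, and put $g=K1_A$, $B=\{g>1/2\}$ and $C=A\cup B$. Then $\pi(C)\le3\pi(A)\le\epsilon$. A move out of $C$ goes from $A$ to $B^c$ or from $B$ to $A^c$. By reversibility,
$$\delta\pi(A)\le F_\pi(C\times C^c)\le\int_{B^c}g\,d\pi+\int_B(1-g)\,d\pi\le2\int g(1-g)\,d\pi=2\langle1_A,K^21_{A^c}\rangle_\pi.$$
By ergodicity, $1$ is a simple eigenvalue of $K^2$. Proposition 2.1, applied to $K^2$, gives $\|K_0\|<1$.

(b) Since $2t<\beta$, Lemma 2.2(a) with $A=\{w>0\}$ provides targets $\nu$ with $a_\nu\ge t$ that are carried by sets of arbitrarily small $\mu$-measure. In the case of (A1), let $\pi_0$ be any one of them.

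Fix $\eta\in(0,1)$ and put $c_j=\eta2^{-j}$ for $j\ge1$. Choose integers $1\le n_0<n_1<\cdots$ such that $\rho_n\le c_j/16$ for $n\ge n_{j-1}$. Let $Z$ be a $\mu$-null set carrying the singular part of $\mu Q$. For every finite measure $\sigma\ll\mu$, the restriction of $\sigma Q$ to $Z^c$ is then absolutely continuous with respect to $\mu$.

We choose targets $\nu_j$ recursively. Given $\nu_1,\dots,\nu_{j-1}$, put
$$\sigma_j=(1-\eta)\pi_0+\sum_{i<j}c_i\nu_i.$$
By the absolute continuity just noted, there is a target $\nu_j$ with $a_{\nu_j}\ge t$, carried by a set $C_j\subseteq Z^c$ such that
$$\mu(C_j)\le2^{-j},\qquad\sigma_jQ(C_j)\le\frac{c_j}{8n_j}.$$
Define $\pi=(1-\eta)\pi_0+\sum_{j\ge1}c_j\nu_j$. Taking marginals in (2.1) gives $a_\pi\pi\ge t\pi$, that is, $r_\pi\le1-t$.

Let $D_j=\bigcup_{i\ge j}C_i$. Then $\pi(D_j)\ge c_j$, and $\pi(D_j)\to0$ because $\mu(D_j)\to0$. On $D_j^c$ the measure $\pi$ agrees with $\sigma_j$, and $\sigma_j\le\sigma_i$ for $i\ge j$. Therefore
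$$F_\pi(D_j\times D_j^c)=F_\pi(D_j^c\times D_j)\le\sigma_jQ(D_j)\le\sum_{i\ge j}\frac{c_i}{8n_i}\le\frac{c_j}{4n_j}\le\frac{\pi(D_j)}{4n_j}.$$
For large $j$ and $n_{j-1}\le n\le n_j$, Lemma 2.2(b) yields $d_n(\pi)\ge c_j/16\ge\rho_n$.

It remains to check ergodicity. In the case of (A1), $U_\pi(x,\cdot)$ is equivalent to $\pi$ whenever $w(x)>0$. So the chain is irreducible and aperiodic on $\{w>0\}$.

In the case of (A2), take the densities of $\pi_0$ and $\pi$ positive and finite everywhere. Then $U_\pi(x,\cdot)$ and $U_{\pi_0}(x,\cdot)$ are equivalent for every $x$. By the triangle inequality,
$$\int r_\pi\,d\pi=\frac12\int|w(x)k(x,y)-w(y)k(y,x)|\,dN\ \ge\ (1-\eta)\int r_{\pi_0}\,d\pi_0-\eta.$$
If $r_{\pi_0}$ is not a.e. zero, the right side is positive for small $\eta$. So Lemma 2.3 applies for all small $\eta$. Finally, $\pi$ is within $\eta$ of $\pi_0$ in total variation. □

**Remark 2.1.**

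1. Part (a) contains the sufficiency part of Theorem 2.1 of Atchadé and Perron (2007). In their setting, the squared Hilbert-Schmidt norm of $H$ is $\int Q(x,dy)Q(y,dx)$. They observed that $U$ is compact when this integral is finite, which is the Hilbert-Schmidt case of our condition.

2. Some non-degeneracy is needed in (b). If $Q(x,\cdot)=\delta_x$ and $\mu$ has no atoms, then $\tau=1$, but no target is ergodic and the criterion holds vacuously.

3. Without a density, uniform integrability is strictly weaker than compactness. Let $\mu$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. Draw $\xi\sim\mu$, and propose $\xi$ or $(x+\sqrt3\,\xi)/2$ with equal probabilities. Then (A2) holds with $\pi_0=\mu$. The operator $H=Q$ maps $L^2$ boundedly into some $L^p$ with $p>2$ (Nelson (1973)), so $\tau=0$ by Hölder's inequality. But $H$ is not compact, since every coordinate is an eigenfunction with eigenvalue $1/4$.

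4. When $\beta>0$, the theorem does not decide acceptance levels between $\beta/2$ and $\beta$. However, the constant $1/2$ in (b) cannot be increased. Take the states $0,x_1,y_1,x_2,y_2,\dots$ and $0<b<1$. Let $Q(x_j,y_j)=b$, $Q(x_j,0)=1-b$ and $Q(y_j,x_j)=1$, and let $Q(0,\cdot)$ charge exactly $0$ and the $x_j$. This kernel is reversible and ergodic, so (A2) holds with $r_{\pi_0}=0$. Weights proportional to $(1,b)$ on $(x_j,y_j)$ show that $\beta\ge2b/(1+b)$. On the other hand, if $a_\pi\ge t>b$, then $P_\pi^2(\cdot,\{0\})$ is bounded below on the support of $\pi$, and the chain is uniformly ergodic. Now let $b\to0$.

When $H$ is uniformly integrable, a positivity condition makes the conclusion uniform over targets. Set
$$\kappa(\epsilon)=\inf\{F_\mu(B\times B'):\ \mu(B)\ge\epsilon,\ \mu(B')\ge\epsilon\}.$$
Under (A1), $\kappa(\epsilon)>0$ for every $\epsilon\in(0,1]$. Indeed, choose $c>0$ such that $\min\{q(x,y),q(y,x)\}\ge c$ outside a set of $\mu\otimes\mu$-measure at most $\epsilon^2/2$. Then $\kappa(\epsilon)\ge c\epsilon^2/2$.

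**Theorem 2.2.** *Assume that $H$ is uniformly integrable and that $\kappa>0$ on $(0,1]$. For $t\in(0,1]$, choose $\epsilon\in(0,1]$ with $\theta(\epsilon)<t/8$, and put*
$$\gamma(t)=2^{-13}\,t^4\,\epsilon\,\kappa(\epsilon/2).$$
*Then every target with $r_\pi\le1-t$ satisfies*
$$\|K_0\|\le1-\gamma(t).\tag{2.4}$$
*Moreover, for every target, every $t\in(0,1]$ and every $n$,*
$$d_n(\pi)\le10\,\pi(r_\pi>1-t)+e^{-2n\gamma(t)}.\tag{2.5}$$

*Proof.* Write $\gamma=\gamma(t)$, $\Lambda=\{a_\pi<t\}$ and
$$\mathcal E_\pm(f)=\frac12\int(f(x)\pm f(y))^2\,dF_\pi=\int a_\pi f^2\,d\pi\pm\int f(x)f(y)\,dF_\pi.$$
Then $\mathcal E_-(f)=\langle f,(I-K)f\rangle_\pi$ and $\mathcal E_+(f)\le\langle f,(I+K)f\rangle_\pi$.

If $u,v\ge0$ lie in the unit ball of $L^2(\mu)$, then
$$\langle u,Hv\rangle_\mu\ge t/4\quad\Longrightarrow\quad\mu(u\ge t/8)>\epsilon.\tag{2.6}$$
Otherwise, splitting $u$ along $B=\{u\ge t/8\}$ would give $\langle u,Hv\rangle_\mu\le\|1_BH\|+t/8<t/4$.

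We claim that
$$\|f\|_\pi^2\le\gamma^{-1}\mathcal E_\pm(f)+2\int_\Lambda f^2\,d\pi.\tag{2.7}$$
With the plus sign, the claim is for every $f\in L^2(\pi)$. With the minus sign, it is under the conditions $\pi(\Lambda)\le1/4$ and $\pi(f=0)\ge1/2$.

*Proof of the claim.* Normalize $\|f\|_\pi=1$. Since $\gamma\le t/4$, we may assume that $\int_\Lambda f^2d\pi\le1/2$ and $\mathcal E_\pm(f)\le t/4$. It suffices to show that $\mathcal E_\pm(f)\ge\gamma$. We have $\int a_\pi f^2d\pi\ge t/2$, and hence $\int|f(x)f(y)|\,dF_\pi\ge t/4$. By (2.3) and (2.6), the set
$$T=\{f^2w\ge t^2/64\}$$
has $\mu(T)>\epsilon$.

For the plus sign, choose $T_1\subseteq T$ with $\mu(T_1)\ge\epsilon/2$ on which $f$ has constant sign. On $T_1\times T_1$,
$$\min\{w(x),w(y)\}(f(x)+f(y))^2\ge t^2/64.$$
By (2.2), $\mathcal E_+(f)\ge t^2\kappa(\epsilon/2)/128\ge\gamma$.

For the minus sign, let $E=\{f=0\}$. By (2.3),
$$\langle1_E\sqrt w,H\sqrt w\rangle_\mu\ge\int_Ea_\pi\,d\pi\ge t\,\pi(E\setminus\Lambda)\ge t/4.$$
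By (2.6), $T_2=E\cap\{w\ge t^2/64\}$ has $\mu(T_2)>\epsilon$. By Markov's inequality, $T_3=T\cap\{w\le2/\epsilon\}$ has $\mu(T_3)\ge\epsilon/2$. These two sets are disjoint, and for $x\in T_3$ and $y\in T_2$,
$$\min\{w(x),w(y)\}(f(x)-f(y))^2=f(x)^2w(x)\min\Big\{1,\frac{w(y)}{w(x)}\Big\}\ge\frac{t^2}{64}\cdot\frac{t^2\epsilon}{128}.$$
Integrating over $T_3\times T_2$ and $T_2\times T_3$ with (2.2) gives $\mathcal E_-(f)\ge\gamma$. This proves the claim.

Let $\pi(\Lambda)\le1/4$, let $f\in L^2(\pi)$, and let $c$ be a median of $f$. Apply (2.7) with the minus sign to the positive and negative parts of $f-c$. Their values of $\mathcal E_-$ sum to at most $\mathcal E_-(f)$, so
$$\mathrm{Var}_\pi(f)\le\gamma^{-1}\langle f,(I-K)f\rangle_\pi+2\int_\Lambda(f-c)^2\,d\pi.\tag{2.8}$$
If $\pi(\Lambda)=0$, then (2.7) and (2.8) give $I\pm K_0\ge\gamma I$, which is (2.4).

For (2.5), we may assume $p:=\pi(\Lambda)\le1/4$, because $d_n\le1$. Let $|f|\le1$, and put
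$$f_n=K^nf-\pi(f),\qquad v_n=\|f_n\|_\pi^2,\qquad g_\pm=(f_n\pm f_{n+1})/2.$$
The function $g_+$ has mean zero and oscillation at most $2$, and $|g_-|\le1$. Also
$$(I-K)g_+=(I+K)g_-=(f_n-f_{n+2})/2.$$
Adding (2.8) for $g_+$ to (2.7), with the plus sign, for $g_-$ gives
$$\frac{v_n+v_{n+1}}2\le\frac{v_n-v_{n+1}}{2\gamma}+10p.$$
Equivalently, $v_{n+1}-10p\le\frac{1-\gamma}{1+\gamma}(v_n-10p)$. Since $v_0\le1$ and $\frac{1-\gamma}{1+\gamma}\le e^{-2\gamma}$, (2.5) follows. □

For positive densities, the qualitative criterion and the uniform bounds are therefore the same property.

**Corollary 2.1.** *Under (A1), the following are equivalent.*

1. *$Q$ satisfies the rejection criterion.*
2. *The operator with kernel $\sqrt{q(x,y)q(y,x)}$ is compact on $L^2(\mu)$.*
3. *$U_\pi$ is compact for every target.*
4. *For each $t\in(0,1]$, $\|K_0\|$ is bounded away from one over all targets with $r_\pi\le1-t$.*
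5. *There is a positive function $\gamma$ on $(0,1]$ such that (2.5) holds for all targets, all $t$ and all $n$.*

*Proof.* By Lemma 2.1(b), statement 2 says that $\tau=0$. So it is equivalent to 1 by Theorem 2.1, and it implies 4 and 5 by Theorem 2.2. If $\tau>0$, Theorem 2.1(b) with $\rho_n=1/n$ contradicts both 4 and 5.

The isometry $f\mapsto f\sqrt w$ carries $U_\pi$ to an integral operator on $L^2(\mu)$ whose kernel is symmetric and lies between zero and that of $H$. So 2 implies 3, by Lemma 2.1(b). Finally, 3 implies 1 by Theorem 2.1(a). □

A proposal that fails the criterion may still give a compact $U_\pi$ for a particular target. For a fixed target, compactness has an exact meaning as well. Given a symmetric measurable function $s:\mathcal S\times\mathcal S\to(0,1]$, let $P^s$ be the $\pi$-reversible kernel that accepts with probability $s(x,y)\alpha(x,y)$. Rules of this form go back to Hastings (1970) and include Barker's.

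**Theorem 2.3.** *Let $\pi$ be a target such that $P_\pi$ is ergodic and $\operatorname{ess\,sup}r_\pi<1$. Then $\beta_\pi=0$ if and only if every $P^s$ with rejection probability essentially bounded away from one is geometrically ergodic. If $Q$ has a density, this is also equivalent to the compactness of $U_\pi$.*

*Proof.* Write $U=U_\pi$ and $F=F_\pi$. Every $P^s$ is ergodic by Lemma 2.3. If $\beta_\pi=0$, the proof of Theorem 2.1(a) applies to $P^s$, since its flow is $sF\le F$.

Suppose that $\beta_\pi>0$, and fix $0<t<\beta_\pi/2$ with $a_\pi\ge3t$. We first find sets $B$ of arbitrarily small positive measure such that, almost everywhere,
$$U(x,B)\ge t\ \text{ on }B,\qquad U(x,B^c)\ge t\ \text{ on }B^c.\tag{2.9}$$
Lemma 2.2(a) gives sets $C$ of arbitrarily small positive measure with $U(x,C)\ge t$ on $C$. Put $A_0=C$ and $A_{i+1}=A_i\cup E_i$, where
$$E_i=\{x\notin A_i:U(x,A_i^c)<t\}.$$
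Almost every $x\in E_i$ has $U(x,A_i)\ge2t$, so
$$F(A_{i+1}\times A_{i+1}^c)\le F(A_i\times A_i^c)-2t\,\pi(E_i)+t\,\pi(E_i).$$
Summing gives $t\sum_i\pi(E_i)\le\pi(C)$. Hence $B=\bigcup A_i$ has $\pi(B)\le(1+1/t)\pi(C)$, and it satisfies (2.9).

Start with $B_0=\mathcal S$ and $s_0=1$. For $j\ge1$, choose a set $B_j$ as in (2.9) and put
$$G_j=B_j\cup\{x:U(x,B_j)>2^{-j-1}t\}.$$
Markov's inequality gives $\pi(G_j)\le(1+2^{j+1}/t)\pi(B_j)$. We can therefore choose $B_j$ so that $\pi(G_j)\le2^{-j}\pi(B_{j-1})$. Define
$$s_j(x,y)=\begin{cases}1/j&\text{if exactly one of }x,y\text{ lies in }B_j,\\ 1&\text{if the first case fails and }x\text{ or }y\text{ lies in }G_j,\\ s_{j-1}(x,y)&\text{otherwise.}\end{cases}$$
By (2.9), the acceptance probability under $s_j$ is at least $t$ on $G_j$. Outside $G_j$, it is at least its value under $s_{j-1}$ minus $2^{-j-1}t$. So it is always at least $t/2$.

We have $s_j(x,y)=s_{j-1}(x,y)$ unless $x$ or $y$ lies in $G_j$. By the Borel-Cantelli lemma, $s_j(x,y)$ is eventually constant for $F$-a.e. $(x,y)$. Let $s$ be this final value where it exists, and $1$ elsewhere. By bounded convergence, $P^s$ has acceptance probability at least $t/2$. On the other hand,
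$$\int_{B_j\times B_j^c}s\,dF\le\frac{\pi(B_j)}j+2\sum_{i>j}\pi(G_i)\le\Big(\frac1j+2^{1-j}\Big)\pi(B_j).$$
Since $\pi(B_j)\to0$, the test functions $1_{B_j}$ show that $P^s$ has no spectral gap.

Finally, let $Q$ have a density. Compactness implies $\beta_\pi=0$ by Lemma 2.1(c). Conversely, assume $\beta_\pi=0$ and apply Lemma 2.1(a) with $(\pi,U)$ in place of $(\mu,Q)$. For this pair $H=U$, and the target $g\pi$ has mean acceptance probability
$$\int\min\{g(x),g(y)\}\,dF=\int_0^\infty F(\{g>u\}\times\{g>u\})\,du.$$
Since $\int_0^\infty\pi(g>u)\,du=1$, the index $\beta$ of this pair is at most $\beta_\pi=0$. Hence $\|1_BU\|\to0$ as $\pi(B)\to0$. As $U$ has a symmetric nonnegative kernel with respect to $\pi$, it is compact by Lemma 2.1(b). □

We now decide the criterion for proposals with additive noise. Let $\mathcal S=\mathbb R^d$ and let $\mu$ be the standard Gaussian measure, so that the targets are all distributions with a Lebesgue density.

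**Theorem 2.4.** *Let $Q(x,dy)=\varphi(y-m(x))\,dy$, where $\varphi$ is a positive, bounded and continuous density, and $m$ is measurable with $|m(x)-m(y)|\le L(1+|x-y|)$ for some $L$. Then the statements of Corollary 2.1 hold if and only if*
$$|m(m(x))-x|\to\infty\quad\text{as }|x|\to\infty.\tag{2.10}$$
*Suppose in addition that $\varphi$ is Gaussian and $\liminf_{|x|\to\infty}|m(m(x))-x|/|x|>0$. Then (2.4) and (2.5) hold with $\gamma(t)=(t/2)^p$, where $p$ depends only on $Q$. In that case, a target has $d_n(\pi)=O(n^{-b})$ for some $b>0$ if and only if $\int(1-r_\pi)^{-u}d\pi<\infty$ for some $u>0$.*

*Proof.* Multiplication by the square root of the density of $\mu$ identifies $H$ with the operator on $L^2(dx)$ whose kernel is
$$h(x,y)=\sqrt{\varphi(y-m(x))\,\varphi(x-m(y))}.$$
For $R>0$, let
$$\psi(R)=\int_{|z|>R}\varphi(z)\,dz,\qquad W_R=\{x:|m(m(x))-x|\le L(1+R)+R\}.$$
If $|y-m(x)|\le R$ and $|x-m(y)|\le R$, then $x\in W_R$. By the Cauchy-Schwarz inequality, the part of $h$ on which $|y-m(x)|>R$ defines an operator of norm at most $\sqrt{\psi(R)}$. The same holds for the part on which $|x-m(y)|>R$. Also, the squared Hilbert-Schmidt norm of $1_AH$ is at most $\|\varphi\|_\infty\mathrm{Leb}(A)$. Thus
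$$\|1_BH\|\le2\sqrt{\psi(R)}+\sqrt{\|\varphi\|_\infty\,\mathrm{Leb}(B\cap W_R)}.\tag{2.11}$$
Under (2.10) each $W_R$ is bounded. Letting $\mu(B)\to0$ and then $R\to\infty$ gives $\tau=0$.

If (2.10) fails, there are points $x_j$ with $|x_j|\to\infty$ and $|m(m(x_j))-x_j|\le M$. Let $B_j$ and $B_j'$ be the unit balls centred at $x_j$ and $m(x_j)$. On $B_j\times B_j'$,
$$|y-m(x)|\le1+2L,\qquad|x-m(y)|\le1+M+2L.$$
So $h$ is bounded below there by a positive constant independent of $j$. Hence $\inf_j\|1_{B_j}H\|>0$ while $\mu(B_j)\to0$, and $\tau>0$.

Now make the additional assumptions. Put $\ell=\log(2/t)\ge\log2$, and let $C_1,C_2,\dots$ be constants depending only on $Q$. We can take $R=C_1\sqrt\ell$ with $2\sqrt{\psi(R)}\le t/32$. The set $W_R$ lies in the centred ball of radius $C_2\sqrt\ell$, so $\mathrm{Leb}(B\cap W_R)\le e^{C_3\ell}\mu(B)$. By (2.11), $\epsilon=e^{-C_4\ell}$ satisfies $\theta(\epsilon)<t/8$.

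The centred ball of radius $C_5\sqrt\ell$ has $\mu$-measure at least $1-\epsilon/4$. Since $m$ grows at most linearly, $q(x,y)\ge e^{-C_6\ell}$ for $x,y$ in this ball. Hence $\kappa(\epsilon/2)\ge e^{-C_6\ell}(\epsilon/4)^2$. The constant of Theorem 2.2 is therefore at least $e^{-p\ell}=(t/2)^p$ for some $p>0$.

If $\int a_\pi^{-u}d\pi<\infty$, then $\pi(a_\pi<t)=O(t^u)$. Taking $t=n^{-1/(2p)}$ in (2.5) gives $d_n(\pi)=O(n^{-u/(2p)})$. Conversely, $\pi$ has no atoms, so Lemma 2.2(b), applied to a subset of $\{a_\pi\le1/(4n)\}$, gives
$$d_n(\pi)\ge\frac1{16}\min\Big\{\frac12,\ \pi\Big(a_\pi\le\frac1{4n}\Big)\Big\}.$$
So $d_n(\pi)=O(n^{-b})$ implies $\int a_\pi^{-u}d\pi<\infty$ for $0<u<b$. □

**Remark 2.2.**

1. For $m(x)=Ax+c$, condition (2.10) says that neither $1$ nor $-1$ is an eigenvalue of $A$. This places the independence sampler ($A=0$) and the random walk ($A=I$) on opposite sides of the dichotomy. With Gaussian noise, the second part of the theorem applies to every strict contraction $m$.

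2. Let $m(x)=x-\delta\nabla V(x)$, where $\nabla V$ is $M$-Lipschitz and $0<\delta M<2$. The function $V$ need not be related to the target. Since $m(m(x))-x=-\delta\{\nabla V(x)+\nabla V(m(x))\}$, its norm lies between $\delta(2-\delta M)|\nabla V(x)|$ and $\delta(2+\delta M)|\nabla V(x)|$. This Langevin proposal therefore satisfies the criterion if and only if $|\nabla V(x)|\to\infty$.

3. The last lower bound in the proof is of a known type; see Brown and Jones (2022). What is special to the proposals identified here is the upper bound (2.5), which uses nothing about the target except the distribution of its rejection probability.

## References

Aida, S., 1998. Uniform positivity improving property, Sobolev inequalities, and spectral gaps. J. Funct. Anal. 158, 152–185.

Andrieu, C., Lee, A., Power, S., Wang, A. Q., 2022. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. Ann. Statist. 50, 3592–3618.

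Andrieu, C., Lee, A., Power, S., Wang, A. Q., 2024. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. Ann. Appl. Probab. 34, 4022–4071.

Atchadé, Y. F., Perron, F., 2007. On the geometric ergodicity of Metropolis-Hastings algorithms. Statistics 41, 77–84.

Brown, A., Jones, G. L., 2022. Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

Chan, K. S., Geyer, C. J., 1994. Discussion of "Markov chains for exploring posterior distributions". Ann. Statist. 22, 1747–1758.

Diestel, R., 2017. Graph Theory, 5th ed. Springer, Berlin.

Gong, F., Wu, L., 2006. Spectral gap of positive operators and applications. J. Math. Pures Appl. 85, 151–191.

Hairer, M., Stuart, A. M., Vollmer, S. J., 2014. Spectral gaps for a Metropolis-Hastings algorithm in infinite dimensions. Ann. Appl. Probab. 24, 2455–2490.

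Hastings, W. K., 1970. Monte Carlo sampling methods using Markov chains and their applications. Biometrika 57, 97–109.

Hervé, L., Ledoux, J., 2016. A computable bound of the essential spectral radius of finite range Metropolis-Hastings kernels. arXiv:1611.07809.

Jarner, S. F., Hansen, E., 2000. Geometric ergodicity of Metropolis algorithms. Stochastic Process. Appl. 85, 341–361.

Kim, M., Rao, V., 2026. Spectral gap inheritance for Metropolis-Hastings with reversible proposals. arXiv:2611.02381.

Liu, Y., Zhou, P., Livingstone, S., 2026. A note on diffusive/random-walk behaviour in Metropolis-Hastings algorithms. arXiv:2603.07310.

Mengersen, K. L., Tweedie, R. L., 1996. Rates of convergence of the Hastings and Metropolis algorithms. Ann. Statist. 24, 101–121.

Meyn, S. P., Tweedie, R. L., 1993. Markov Chains and Stochastic Stability. Springer, London.

Miclo, L., 2015. On hyperboundedness and spectrum of Markov operators. Invent. Math. 200, 311–343.

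Nelson, E., 1973. The free Markoff field. J. Funct. Anal. 12, 211–227.

Roberts, G. O., Rosenthal, J. S., 1997. Geometric ergodicity and hybrid Markov chains. Electron. Comm. Probab. 2, 13–25.

Roberts, G. O., Tweedie, R. L., 1996. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. Biometrika 83, 95–110.

Roberts, G. O., Tweedie, R. L., 2001. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. J. Appl. Probab. 38A, 37–41.

Röckner, M., Wang, F.-Y., 2001. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal. 185, 564–603.

Tierney, L., 1994. Markov chains for exploring posterior distributions. Ann. Statist. 22, 1701–1762.

Tierney, L., 1998. A note on Metropolis-Hastings kernels for general state spaces. Ann. Appl. Probab. 8, 1–9.

Wang, F.-Y., 2014. Criteria of spectral gap for Markov operators. J. Funct. Anal. 266, 2137–2152. arXiv:1305.4460.

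Wu, L., 2000. Uniformly integrable operators and large deviations for Markov processes. J. Funct. Anal. 172, 301–376.
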